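# The SNR Cost of Robust Optimality for an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with an unlimited, lossless battery must send one block of data over a static Gaussian channel, knowing nothing about future harvests. Cong and Zhou gave an event-triggered design that is robust-optimal: it minimizes the worst-case transmission time and finishes on the largest set of harvesting rates. We ask what SNR margin a deterministic online design needs in order to finish, on every instance, no later than the offline optimum does without the margin. Let $R=\ln(1+p_{\max})$ be the peak rate without margin. At every peak power, every robust-optimal design needs a margin $\lambda>2$ with $(\lambda-1)\ln\lambda\ge R$. As $R\to\infty$, we determine the required margin up to a factor $1+o(1)$. It is $R\ln R/(e\ln\ln R)$ for the design of Cong and Zhou, $R/\ln R$ for the best robust-optimal design, and $(\ln R)/e$ for the best unrestricted design. The last two values are the endpoints of an explicit, asymptotically exact trade-off between robustness and margin. The designs attaining it are event-triggered and use the history of event times.

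## I. Introduction

### A. Motivation and Related Work

When energy arrivals are known in advance, the schedule that sends a block of data in the least time can be computed explicitly [2]. When they are independent and identically distributed, simple online rules achieve nearly optimal long-term throughput [3]. When nothing is known about them, online designs have been judged in two main ways.

The first is competitive analysis. Vaze [4] showed that replanning at each arrival, as though no more energy will come, takes at most twice the offline time. Zheng, Zhou and Niu [5] showed that the factor two cannot be reduced. The same factor is optimal when the receiver also harvests energy [6] and when data arrive over time [7]. For throughput over a fixed horizon, Gómez-Vilardebó and Gündüz [8] bounded the gap between online and offline rates by the logarithm of the number of slots.

The second is the robust optimality of Cong and Zhou [1]. If the initial energy is sufficient, a design must minimize the worst-case transmission time. Otherwise, it must finish for every harvesting rate for which any design finishes. Their solution is an event-triggered replanning rule which, apart from the trigger and the peak power constraint, coincides with the generalized lazy algorithm of [4].

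Replanning is thus optimal under both criteria. However, the second requirement of [1] suggests a finer one. That requirement says that knowing the future does not help a transmitter to finish *eventually*. With a deadline it does help, and we ask: *how much extra SNR lets an online design meet every deadline that the offline optimum meets, and how much of this margin is caused by robust optimality?*

The question is an instance of resource augmentation [9]. To our knowledge, no bounds on this margin have been published. Our lower bound develops the adversary of [4], which either supplies nothing or supplies a second arrival. Our designs are driven by a one-sided maximal function of the arrivals, a tool used for speed scaling by Bansal, Kimbrel and Pruhs [10]. Lemma 1 below is a queueing form of Riesz's rising sun lemma [11], familiar from network calculus [12].

### B. Our Contributions

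We call a design $\eta$-robust if it offers the guarantees of a robust-optimal design whose SNR is lower by a fraction $\eta$. Thus $\eta=0$ is the requirement of [1], and $\eta=1$ imposes nothing. All results concern deterministic designs in the model of Section II.

First, we prove a lower bound on the margin for every $\eta$ and every peak power (Theorem 1). It shows that every robust-optimal design needs more than 3 dB.

Second, we construct designs that attain the bound as $R\to\infty$, uniformly in $\eta$ (Theorem 2). The least margin is asymptotic to $yR/\ln R$, where $y\in(0,1]$ solves

$$\int_y^1\Big(\frac{e^{v-1}}{v}-1\Big)dv=\frac{\eta\,yR}{\ln R}.$$

Third, we determine the margin needed by the design of [1] at high and at low peak SNR (Theorem 3). The high-SNR results compare as follows.

| Design | Required margin as $R\to\infty$ |
|---|---|
| Replanning design of [1] | $(1+o(1))\,R\ln R/(e\ln\ln R)$ |
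| Best robust-optimal design | $(1+o(1))\,R/\ln R$ |
| Best online design | $(1+o(1))\,(\ln R)/e$ |

The design of [1] can therefore be improved by an unbounded factor without losing robust optimality. Robust optimality itself, however, makes the margin exponentially larger than causality alone does.

### C. Paper Organization and Notation

Section II gives the model, and Section III states the problem. Section IV develops the tool behind our designs. Section V contains the main results, Section VI evaluates the lower bound numerically, and Section VII concludes. The longer proofs are in the appendices.

Data are measured in nats. We write $[x]^+=\max\{x,0\}$, $|S|$ for Lebesgue measure, and $\mathbf 1\{\cdot\}$ for an indicator. Throughout,

$$R_\lambda=\ln(1+\lambda p_{\max}),\qquad R=R_1,\qquad L=\ln R.$$

The symbols $o(\cdot)$, $O(\cdot)$ and $\sim$ refer to $R\to\infty$.

## II. System Model and Event-Trigger Approach

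### A. System Model

We use the model of [1] with a channel gain added. Fix a peak power $p_{\max}>0$ and a triggering threshold $\varepsilon>0$. An *instance* consists of an initial energy $E_0\ge0$, an amount of data $Q>0$ present at time $0$, and a locally integrable harvesting rate $H\ge0$. The battery is unlimited and lossless.

Event $0$ occurs at $t_0=0$. Event $n\ge1$ occurs at the first time $t_n$ at which $\int_0^{t_n}H=n\varepsilon$, with $t_n=\infty$ if there is no such time. Put $A_{-1}=0$ and $A_n=E_0+n\varepsilon$ for $n\ge0$. The *reported energy* is

$$A(t)=A_n\qquad\text{for }t_n<t\le t_{n+1}.$$

As in [1], only reported energy can be spent.

With gain $\lambda$, a transmit power $p\in[0,p_{\max}]$ gives the rate $\rho=\ln(1+\lambda p)$. A measurable rate function $\rho$ is therefore *feasible at gain $\lambda$* if, for all $t>0$,

$$0\le\rho(t)\le R_\lambda,\qquad \int_0^t(e^{\rho(s)}-1)\,ds\le\lambda A(t).\tag{1}$$

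Let $B(t)=\int_0^t\rho$. The transmission time $\mathcal T$ is the first time at which $B(t)=Q$, and we set $\rho=0$ afterwards.

The received energy per nat at rate $r$ is

$$f(r)=\frac{e^r-1}{r}=\int_0^1e^{r\xi}\,d\xi,\qquad f(0)=1.$$

We put $f^{-1}(u)=0$ for $u\le1$. The ratio $f'/f$ is the mean of a nondecreasing density on $[0,1]$, so

$$\tfrac12f(r)\le f'(r)\le f(r)\qquad(r\ge0).\tag{2}$$

### B. Event-Trigger Based Designs

A *design at gain $\lambda$* is a deterministic rule that knows $E_0,Q,\varepsilon,p_{\max}$ and $\lambda$. At event $n$ it uses $t_0,\dots,t_n$ to plan a rate function, which is followed until the next event. The resulting rate must satisfy (1) on every instance.

The *replanning design* of [1] uses only the current battery energy $E(t_n)$ and the remaining data. Until the next event or the end of the transmission, it sends at the rate

$$\min\{f^{-1}(u_n),R_\lambda\},\qquad u_n=\frac{\lambda E(t_n)}{Q-B(t_n)}.\tag{3}$$

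In our notation, Theorem 1 of [1] and its proof give the following. If $\lambda E_0>Q$, the least worst-case transmission time is

$$\mathcal T^*_\lambda=\frac{Q}{\min\{f^{-1}(\lambda E_0/Q),R_\lambda\}}.\tag{4}$$

If $\lambda E_0\le Q$, the worst-case time is infinite, and the largest set of harvesting rates on which a design can finish is $\{H:\lambda A(t)>Q\text{ for some }t\}$. The replanning design attains both optima.

## III. Problem Description

A *reference schedule* is a rate function that is feasible at gain $1$ and is chosen with full knowledge of the instance. Let $\mathcal T_{\rm off}$ be the infimum of the transmission times of reference schedules.

**Definition 1 (Offline-Matching Design).** A design at gain $\lambda\ge1$ is *offline-matching* if $\mathcal T\le\mathcal T_{\rm off}$ on every instance. We call $\lambda$ its SNR margin.

The margin multiplies every received SNR, including the peak SNR.

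**Definition 2 ($\eta$-Robust Design).** Let $\eta\in[0,1]$ and $\mu=(1-\eta)\lambda$. A design at gain $\lambda$ is *$\eta$-robust* if the following hold on every instance:

1. If $\mu E_0>Q$, then $\mathcal T\le\mathcal T^*_\mu$.
2. If $\mu A(t)>Q$ for some $t$, then $\mathcal T<\infty$.

For $\eta=0$, these are the two requirements of the robust-transmission-time problem of [1]. We call $0$-robust designs *robust-optimal*.

**Problem 1 (Minimum-Margin Problem).** Determine the infimum $\lambda^*(\eta)$ of the gains $\lambda\ge1$ at which some design is both $\eta$-robust and offline-matching.

The answer involves the functions

$$\theta(v)=\frac{e^{v-1}}{v},\qquad W(y)=\int_y^1(\theta(v)-1)\,dv\tag{5}$$

on $(0,1]$. We set $W(y)=0$ for $y>1$. On $(0,1]$ both functions decrease strictly from $\infty$, with $\theta(1)=1$ and $W(1)=0$. Convexity of the exponential gives

$$\frac1{ev}\le\theta(v)\le\min\Big\{\frac1v,\ \frac1{ev}+1\Big\}.\tag{6}$$

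Hence, for $0<y'\le y\le1$,

$$\frac1e\ln\frac1y-1\le W(y)\le\frac1e\ln\frac1y,\qquad W(y')-W(y)\le\frac1e\ln\frac{y}{y'}.\tag{7}$$

## IV. Virtual Transmitter Analysis

A large harvest may arrive at any moment, after which both the design and the reference schedule are limited only by their peak rates. An offline-matching design must therefore stay close, at all times, to the largest amount of data that a reference schedule could have sent. In this section we bound that amount by a quantity that can be tracked online.

For $t_n<t\le t_{n+1}$, define

$$M(t)=\max_{0\le k\le n}\frac{A_n-A_{k-1}}{t-t_k}.\tag{8}$$

**Definition 3 (Virtual Transmitters).** For $v\in(0,1)$, let $x_v=\min\{1/v-1,\,p_{\max}\}$. The power of virtual transmitter $v$, and the *tracking rate with cutoff $y\in[0,1]$*, are

$$q_v(t)=x_v\mathbf 1\{M(t)>x_v\},\qquad \sigma_y(t)=\int_y^1q_v(t)\,dv.\tag{9}$$

Virtual transmitter $v$ has its own copy of the arrivals and spends at power $x_v$ whenever its battery is nonempty. The next lemma expresses this.

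**Lemma 1 (Level Sets).** For all $x,t>0$ and every reference schedule with transmit power $p$,

$$\int_0^t\min\{p(s),x\}\,ds\le x\,\big|\{s\in(0,t]:M(s)>x\}\big|\le A(t).\tag{10}$$

In particular, $\int_0^tq_v\le A(t)$.

*Proof:* See Appendix A. ∎

**Proposition 1 (Fixed Cutoff).** The following hold for all $t>0$.

(a) Every reference schedule sends at most $\int_0^t\sigma_0$ nats by time $t$.

(b) $\sigma_0\le\min\{R,\ln(1+M)\}$, and $\sigma_y\le\ln\theta(y)$ for $0<y\le1$.

(c) $\int_0^t(\sigma_0-\sigma_y)\le yA(t)$ for $0\le y\le1$.

(d) $e^{\sigma_y(t)}-e^{\sigma_z(t)}\le\int_y^z\theta(v)q_v(t)\,dv$ for $0<y\le z\le1$.

*Proof:* See Appendix B. ∎

**Remark 1.** By (c), the rate $\sigma_y$ lags behind every reference schedule by at most $y$ nats per unit of reported energy. By (d) with $z=1$, the energy it uses beyond the minimum of one unit per nat is at most $W(y)$ per unit of reported energy. The proof of Theorem 1 shows that this exchange of lag for energy is optimal when $y\ge e^{-R}$.

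To keep the lag small when much energy arrives, we let the cutoff decrease. Assume $L\ge1$, and put

$$K=RL^3,\qquad G=\frac{\ln K}{e}+4,\qquad \Delta=\frac{2}{RL^2}.\tag{11}$$

With $\alpha(a)=\max\{e,a/Q\}$, define

$$h(a)=\frac{\mathbf 1\{a<Qe^R\}}{K\alpha(a)\ln\alpha(a)},\qquad \hat\sigma(t)=\sigma_{h(A(t))}(t).\tag{12}$$

**Proposition 2 (Moving Cutoff).** Let $L\ge1$.

(a) $\int_0^\infty(\sigma_0-\hat\sigma)\le\Delta Q$.

(b) If $S\subseteq(0,t]$ is measurable and $\int_S\hat\sigma\le Q$, then $\int_S(e^{\hat\sigma}-1)\le GA(t)$.

*Proof:* See Appendix C. ∎

## V. Solution to the Minimum-Margin Problem and Discussion on Replanning

### A. Lower Bound

**Theorem 1 (Lower Bound at Every Peak Power).** Let $p_{\max},\varepsilon>0$ and $\eta\in[0,1]$. If a design at gain $\lambda\ge1$ is $\eta$-robust and offline-matching, then

$$\eta\lambda\ge W(y),\qquad\text{where } y=\max\Big\{\lambda\Big(1-\frac R{R_\lambda}\Big),\ e^{-R}\Big\}.\tag{13}$$

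*Proof:* See Appendix D. ∎

**Corollary 1.** The margin of every robust-optimal, offline-matching design satisfies

$$(1-1/\lambda)\ln(1+\lambda p_{\max})\ge\ln(1+p_{\max}).\tag{14}$$

In particular, $\lambda>2$ and $(\lambda-1)\ln\lambda\ge R$.

*Proof:* For $\eta=0$, (13) forces $y\ge1$, which is (14). Thus $\lambda>1$, and the last two claims follow from $R_\lambda<\lambda R$ and $R_\lambda\le R+\ln\lambda$. ∎

**Remark 2.** The proof uses only one consequence of robustness: the design finishes when $\mu E_0>Q$ and $H=0$. It also applies to designs that observe $H$ continuously, so a different trigger cannot avoid the bound.

### B. Proposed Designs

Our designs combine a floor rate, which gives robustness, with a tracking rate, which keeps up with the reference schedules. Assume $L\ge1$, and put

$$\mu=(1-\eta)\lambda,\qquad \delta=1/L,\qquad u=\max\{1,\mu E_0/Q\}.$$

Let $m$ be the first event with $\mu A_m>Q$, and set $t_m=\infty$ if there is none. At that event put $\bar u=\min\{\mu A_m/Q,\,(1+\delta/2)u\}$. The *floor rate* is

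$$\rho_F(t)=\begin{cases}0,&t\le t_m,\\ \min\{f^{-1}(\bar u),R_\mu\},&t>t_m.\end{cases}\tag{15}$$

Multiplying the SNR by $c\ge1$ turns a rate $r$ into $S_c(r)=\ln(1+c(e^r-1))$. Until the data have been sent, the two designs use the following rates.

**Design I** has a parameter $c\ge1$ and uses

$$\rho=\max\{\rho_F,S_c(\hat\sigma)\}.$$

**Design II** requires $\mu>0$ and has parameters $c\ge1$ and $y\in(0,1]$. With $a_1=(1+\delta)uQ/\mu$, it uses

$$\rho(t)=\begin{cases}\max\{\rho_F(t),\sigma_{y/u}(t)\},&A(t)\le a_1\quad\text{(stage 1)},\\ \max\{\rho_F(t),S_c(\hat\sigma(t))\},&A(t)>a_1\quad\text{(stage 2)}.\end{cases}$$

On $(t_n,t_{n+1}]$ these rates are determined by $t_0,\dots,t_n$, so they can be planned at event $n$. In stage 1 most of the energy is reserved for the robustness guarantee, and Design II accepts a lag. In stage 2 it recovers the lag through the factor $c$.

**Proposition 3 (Sufficient Conditions).** Let $L\ge1$, $c\ge1$ and $\kappa=R_c/R$. Design I is feasible, $\eta$-robust and offline-matching if

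$$cG\le\eta\lambda,\qquad\kappa(1-\Delta)\ge1.\tag{16}$$

The same is true of Design II if

$$W(y)\le\eta\lambda,\qquad cG\le\frac{\delta\mu}4,\qquad(\kappa-1)\Big(1-\frac{2c}\mu\Big)\ge\kappa\Big(\frac{(1+\delta)y}{\mu}+\Delta\Big).\tag{17}$$

*Proof:* See Appendix E. ∎

### C. Optimal Trade-Off

For $R>1$, let $y_\eta\in(0,1]$ and $\Lambda(\eta)$ be given by

$$\frac{W(y_\eta)}{y_\eta}=\frac{\eta R}{L},\qquad \Lambda(\eta)=\frac{y_\eta R}{L}.\tag{18}$$

Since $W(y)/y$ decreases strictly from $\infty$ to $0$, the solution $y_\eta$ is unique and decreases with $\eta$. Note that $\eta\Lambda(\eta)=W(y_\eta)$.

**Theorem 2 (Minimum Margin at High Peak SNR).** For every $\beta\in(0,1)$ there is an $R_0$ such that, for all $R\ge R_0$, $\varepsilon>0$ and $\eta\in[0,1]$,

$$\Lambda(\eta)\le\lambda^*(\eta)\le(1+\beta)\Lambda(\eta).$$

*Proof:* See Appendix F. ∎

**Corollary 2.** As $R\to\infty$,

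$$\lambda^*(\eta)\sim\begin{cases}R/L,&\eta=o(L/R),\text{ including }\eta=0,\\ (1-\gamma)R^\gamma L/e,&\eta=R^{-\gamma}\text{ with fixed }\gamma\in(0,1),\\ L/(e\eta),&\text{fixed }\eta\in(0,1].\end{cases}$$

*Proof:* In the first case, (18) gives $y_\eta\to1$. In the other two, $\eta R/L\to\infty$, so (7) and (18) give $\ln(1/y_\eta)\sim\ln(\eta R/L)$. Now use $\Lambda(\eta)=W(y_\eta)/\eta$ and (7). ∎

**Remark 3.** A vanishing loss of robustness removes most of the cost. For example, $\eta=1/L$ lowers the margin from about $R/L$ to about $L^2/e$.

### D. Discussion on the Replanning Design

The replanning design is one of many robust-optimal designs. Its margin is asymptotically the best among them at low peak SNR, but not at high peak SNR.

**Theorem 3 (Margin of the Replanning Design).** Let $\varepsilon>0$ be arbitrary.

(a) Fix $\beta\in(0,1)$, and put $\Lambda_{\rm rep}=RL/(e\ln L)$. For all sufficiently large $R$, the replanning design is offline-matching at every gain $\lambda\ge(1+\beta)\Lambda_{\rm rep}$ and at no gain $\lambda\le(1-\beta)\Lambda_{\rm rep}$.

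(b) Fix $\lambda>2$. For all sufficiently small $p_{\max}$, the replanning design is offline-matching at gain $\lambda$. Hence $\lambda^*(0)\to2$ as $p_{\max}\to0$.

*Proof:* See Appendix G. ∎

The hard instance in (a) is a harvesting rate that keeps rising. Replanning spreads each arrival over all the remaining data, and so it runs about one nat per unit time behind the reference schedule over a wide range of rates. Design II with $\eta=0$ keeps both guarantees of [1] and lowers the margin by a factor asymptotic to $L^2/(e\ln L)$. By Theorem 2, no robust-optimal design gains asymptotically more.

## VI. Numerical Results

The table gives the least $\lambda$ satisfying (14), rounded down. Each entry is a lower bound on the margin of every robust-optimal, offline-matching design.

| $p_{\max}$ | 1 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Margin | 2.34 | 2.69 | 3.18 | 4.22 | 5.19 |
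| Margin in dB | 3.7 | 4.3 | 5.0 | 6.2 | 7.1 |

For a concrete instance, take $p_{\max}=3$ as in the simulations of [1], with $\lambda=2$, $Q=1$ and $E_0=0.5005$. By strict convexity of the exponential, attaining (4) forces the constant rate $f^{-1}(1.001)<0.002$ until the first harvest. A robust-optimal design therefore sends less than $0.02$ nats by time $10$, while a reference schedule can send $10\ln1.05005>0.4883$ nats.

Now let a sufficiently large and short burst arrive at time $10$. The reference schedule finishes before time $10.37$. The robust-optimal design, with twice the SNR, cannot finish before $10+0.98/\ln7>10.50$.

The formulas of Theorems 2 and 3(a) involve iterated logarithms of $p_{\max}$. They give growth rates, and we do not claim that they are accurate at these powers.

## VII. Conclusion

We have measured the value of knowing future harvests by the SNR margin that replaces this knowledge. For deterministic designs on a static Gaussian channel with an unlimited battery, the results are as follows.

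- Robust-optimal designs need more than 3 dB at every peak power, and this is tight at low peak SNR.
- At high peak SNR, the least margin of an $\eta$-robust design is asymptotically given by (18). It falls from $R/\ln R$ at $\eta=0$ to $(\ln R)/e$ at $\eta=1$.
- At high peak SNR, the replanning design needs a margin asymptotic to $R\ln R/(e\ln\ln R)$.

Our criterion allows no lateness, and our designs remember past event times. We leave open the trade-off when a small lateness is allowed, and the best margin of designs that see only the current battery and queue.

## Appendix A: Proof of Lemma 1

For $t_n<t\le t_{n+1}$, put

$$V(t)=\min_{0\le k\le n}\{A_{k-1}+x(t-t_k)\},\qquad U_x(t)=\min\{A_n,V(t)\}.$$

On this interval $V$ is affine with slope $x$, and $V(t)<A_n$ exactly when $M(t)>x$. Hence $U_x'=x\mathbf 1\{M>x\}$ almost everywhere on it.

The right limit of $U_x$ at $t_{n+1}$ is $\min\{A_{n+1},A_n,V(t_{n+1})\}=U_x(t_{n+1})$. Also $U_x(0+)=0$, and a bounded interval contains finitely many events. Therefore

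$$x\,|\{s\in(0,t]:M(s)>x\}|=U_x(t)\le A(t).$$

A reference schedule spends at most $A_{k-1}$ by time $t_k$ and at most $A_n$ by time $t$. Thus $\int_0^t\min\{p,x\}$ is at most $A_n$, and at most $A_{k-1}+x(t-t_k)$ for each $k\le n$. It is therefore at most $U_x(t)$.

## Appendix B: Proof of Proposition 1

Splitting the integral at $v=1/(1+x)$ gives

$$\int_0^1\min\{x,1/v-1\}\,dv=\ln(1+x)\qquad(x\ge0).\tag{19}$$

(a) Since $p\le p_{\max}$, (19) gives $\ln(1+p)=\int_0^1\min\{p,x_v\}\,dv$. Integrate over time and apply Lemma 1 with $x=x_v$.

(b) We have $q_v\le\min\{M,p_{\max},1/v-1\}$. The first bound follows from (19). The second follows from $\int_y^1(1/v-1)\,dv=\ln\theta(y)$.

(c) Integrate $\int_0^tq_v\le A(t)$ over $v\in(0,y)$.

(d) For fixed $t$, the function $v\mapsto\sigma_v(t)$ is Lipschitz, with derivative $-q_v(t)$ almost everywhere. Hence $e^{\sigma_y}-e^{\sigma_z}=\int_y^ze^{\sigma_v}q_v\,dv$, and (b) gives the claim.

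## Appendix C: Proof of Proposition 2

(a) The function $h$ is nonincreasing. For fixed $v$, the set $I_v=\{s>0:h(A(s))>v\}$ is therefore an initial interval. For each $s\in I_v$, Lemma 1 gives

$$\int_0^sq_v\le A(s)\le|\{a\ge0:h(a)>v\}|.$$

Consequently,

$$\int_0^\infty(\sigma_0-\hat\sigma)=\int_0^1\!\!\int_{I_v}q_v(s)\,ds\,dv\le\int_0^\infty h(a)\,da=\frac{Q(1+L)}K\le\Delta Q.$$

(b) Put $a=A(t)$. If $a\ge Qe^R$, then $e^{\hat\sigma}-1\le f(R)\hat\sigma\le e^R\hat\sigma$, so the integral is at most $a$.

Otherwise, write $\alpha=\alpha(a)$ and $z=1/(\alpha\ln\alpha)$. For $s\le t$ we have $h(A(s))\ge z/K$. Put $z'=\max\{z,h(A(s))\}$. Proposition 1(b) and (6) give $\sigma_{z'}(s)\le\ln(1/z)$, and

$$f(\ln(1/z))\le\frac{\alpha\ln\alpha}{\ln\alpha+\ln\ln\alpha}\le\alpha.$$

Thus $e^{\sigma_{z'}(s)}-1\le\alpha\sigma_{z'}(s)\le\alpha\hat\sigma(s)$. By Proposition 1(d),

$$e^{\hat\sigma(s)}-1\le\alpha\hat\sigma(s)+\int_{z/K}^z\theta(v)q_v(s)\,dv.$$

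We integrate this over $S$. Proposition 1(c) with $y=1$ gives $\int_S\hat\sigma\le a$, so the first term contributes at most $\alpha\min\{a,Q\}\le ea$. By Lemma 1 and (6), the second contributes at most $(e^{-1}\ln K+1)a$. The sum is at most $Ga$.

## Appendix D: Proof of Theorem 1

We may assume $y<1$. Take $E_0=1$ and any $Q\in[1,\lambda]$. Let $\rho$ and $B$ describe the design when $H=0$, and put $k=R_\lambda/R\ge1$.

*Step 1: the design must make early progress.* Fix $t\ge1/p_{\max}$. A reference schedule with power $1/t$ sends

$$D(t)=t\ln(1+1/t)<1\le Q$$

nats by time $t$. Let $H$ vanish up to time $t$, and then supply enough energy during $(t,t+\xi)$ to send all the data at peak power. On this instance,

$$\mathcal T_{\rm off}\le t+\xi+\frac{Q-D(t)}R.$$

Up to time $t$ the design behaves as it does for $H=0$. If $B(t)<Q$, it cannot finish before $t+(Q-B(t))/R_\lambda$. Since it is offline-matching and $\xi>0$ is arbitrary,

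$$Q-B(t)\le k\,(Q-D(t)).\tag{20}$$

This also holds if $B(t)=Q$. Since $(1-1/k)Q\le y$, we obtain $B(t)\ge k(D(t)-y)$. As $B(t)\ge0$ and $k\ge1$,

$$B(t)\ge D(t)-y\qquad(t\ge1/p_{\max}).\tag{21}$$

*Step 2: early progress costs energy.* For $v\in[y,1)$, take $t=v/(1-v)$. Since $y\ge e^{-R}$, we have $t\ge1/p_{\max}$. Moreover, $D(t)-t\ln\theta(v)=t(1-v)=v$. Thus (21) gives

$$\int_0^\infty[\rho(s)-\ln\theta(v)]^+ds\ge B(t)-t\ln\theta(v)\ge v-y.$$

For every $r\ge0$,

$$e^r-1-r=\int_0^\infty[r-w]^+e^w\,dw=\int_0^1[r-\ln\theta(v)]^+(-\theta'(v))\,dv.$$

Combining the last two displays and integrating by parts, we get

$$\int_0^\infty(e^\rho-1-\rho)\ge\int_y^1(v-y)(-\theta'(v))\,dv=W(y).$$

The energy constraint (1) now yields

$$\lambda\ge B(\infty)+W(y).\tag{22}$$

*Step 3: choice of $Q$.* If $\mu>1$, take $Q\in[1,\mu)$. Robustness gives $B(\infty)=Q$, and letting $Q\uparrow\mu$ in (22) gives $\lambda-\mu\ge W(y)$.

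If $\mu\le1$, take $Q=1$. Since $D(t)\to1$, (20) gives $B(\infty)=1\ge\mu$, and again $\lambda-\mu\ge W(y)$. In both cases $\lambda-\mu=\eta\lambda$.

## Appendix E: Proof of Proposition 3

The derivative $S_c'(r)=1/(1-(1-1/c)e^{-r})$ is nonincreasing, so $S_c$ is concave. Also $S_c(0)=0$ and $S_c(R)=R_c$. Hence

$$\kappa r\le S_c(r)\le R_c\qquad(0\le r\le R).\tag{23}$$

Since $R_c-R=\ln\big((1-e^{-R})c+e^{-R}\big)$ and the logarithm is concave and increasing,

$$(1-e^{-R})\ln c\le R_c-R=(\kappa-1)R\le\ln c.\tag{24}$$

*Robustness.* If $\mu E_0>Q$, then $m=0$ and $\bar u=u=\mu E_0/Q$. The floor rate alone then finishes by time $\mathcal T^*_\mu$. In general, if $t_m<\infty$, then $\bar u>1$, so the floor rate is a positive constant after $t_m$ and the design finishes.

We also record that, whenever $t_m<\infty$,

$$\bar u\ge u,\qquad \bar uQ\le\mu A_m,\qquad e^{\rho_F}-1\le\bar u\rho_F.\tag{25}$$

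*Peak constraint.* Each of (16) and (17) implies $c\le\lambda$, so $\rho\le R_\lambda$ by (23). Condition (17) also implies $\mu\ge1$.

*Energy constraint for Design I.* It suffices to consider $t\le\mathcal T$. We have

$$e^\rho-1\le(e^{\rho_F}-1)+c(e^{\hat\sigma}-1).$$

Both $\rho_F$ and $\hat\sigma$ are at most $\rho$, so each has integral at most $Q$ over $(0,t]$. By (25), the first term integrates to at most $\mu A(t)$. By Proposition 2(b), the second integrates to at most $cGA(t)\le\eta\lambda A(t)$. This proves (1).

*Energy constraint for Design II.* Again let $t\le\mathcal T$. Put

$$X(s)=\int_{y/u}^1[\theta(v)-u]^+q_v(s)\,dv.$$

Proposition 1(d) with $z=1$ gives

$$e^{\sigma_{y/u}}-1\le u\sigma_{y/u}+X.\tag{26}$$

For $v\ge1/u$ we have $\theta(v)\le u$, and for $w\le1$ we have $\theta(w/u)\le u\theta(w)$. Lemma 1 and the substitution $v=w/u$ therefore give

$$\int_0^tX\le A(t)\int_y^1\Big[\frac{\theta(w/u)}u-1\Big]^+dw\le W(y)A(t)\le\eta\lambda A(t).\tag{27}$$

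There are three cases.

1. If $t\le t_m$, then $u=1$ and $\rho=\sigma_y$ on $(0,t]$. By (26), (27) and $\int_0^t\sigma_y\le A(t)$, the integral in (1) is at most $(1+\eta\lambda)A(t)\le\lambda A(t)$.

2. If $t>t_m$ lies in stage 1, then (25) and (26) give $e^\rho-1\le\bar u\rho+X$ on $(0,t]$. The integral is at most $\bar uQ+\eta\lambda A(t)\le\lambda A(t)$.

3. If $t$ lies in stage 2, then $t>t_m$. The pointwise bound of case 2 holds during stage 1, and $e^\rho-1\le\bar u\rho+c(e^{\hat\sigma}-1)$ holds during stage 2. Apply Proposition 2(b) to the stage 2 part of $(0,t]$. The integral in (1) is then at most $\bar uQ+(\eta\lambda+cG)A(t)$. Since $A(t)>a_1$ and $\delta\le1$,
$$\bar uQ\le\frac{1+\delta/2}{1+\delta}\,\mu A(t)\le(1-\delta/4)\,\mu A(t).$$
Together with $cG\le\delta\mu/4$, this proves (1).

*Matching.* Suppose that a reference schedule finishes at time $T$ while $B(T)<Q$. Proposition 1(a) gives $\int_0^T\sigma_0\ge Q$.

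For Design I, (23) and Proposition 2(a) give $B(T)\ge\kappa(1-\Delta)Q\ge Q$, a contradiction.

For Design II, put $r_0=f^{-1}(u)$. If $r_0\ge R$, the floor rate is at least $R$ from time $0$, which contradicts $B(T)<Q$. So $r_0<R$, and $\rho\ge r_0$ on $(0,T]$.

Let $J$ be the stage 1 part of $(0,T]$. It is an initial interval on which $A\le a_1$. Put $x=e^{r_0/\kappa}-1$. If $M\le x$, Proposition 1(b) gives $\kappa\sigma_{y/u}\le r_0$. Hence, on $J$,

$$\rho\ge\kappa\sigma_{y/u}-(\kappa-1)\sigma_0\mathbf 1\{M>x\}.\tag{28}$$

For $x>0$, Lemma 1 at the level $\max\{x,x_v\}$ gives $\int_Jq_v\mathbf 1\{M>x\}\le a_1\min\{x,x_v\}/x$. By (19),

$$\int_J\sigma_0\mathbf 1\{M>x\}\le\frac{a_1}{f(r_0/\kappa)}.$$

For $x=0$, the same bound follows from Proposition 1(c). By (24), $r_0-r_0/\kappa\le\ln c$, so (2) gives $u=f(r_0)\le cf(r_0/\kappa)$. The last integral is therefore at most $ca_1/u\le2cQ/\mu$.

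Now use (28) and Proposition 1(c) on $J$, and (23) and Proposition 2(a) on the rest of $(0,T]$. We obtain

$$\frac{B(T)}Q\ge\kappa\Big(1-\frac{(1+\delta)y}\mu-\Delta\Big)-(\kappa-1)\frac{2c}\mu.$$

By (17), the right side is at least $1$, a contradiction.

## Appendix F: Proof of Theorem 2

All estimates in this appendix are uniform in $\eta$ and $\varepsilon$, and $R$ is sufficiently large. By (7), $W(1/R)>1/L$. Hence $y_\eta\ge1/R$ and $W(y_\eta)\le L/e$ for all $\eta$.

*Lower bound.* Suppose that an $\eta$-robust, offline-matching design has gain $\lambda<\Lambda(\eta)$. Since $\Lambda(\eta)\le R$,

$$\lambda\Big(1-\frac R{R_\lambda}\Big)\le\frac{\lambda\ln\lambda}R<\frac{\Lambda(\eta)L}R=y_\eta.$$

Also $e^{-R}<y_\eta$. Theorem 1 and the strict monotonicity of $W$ give $\eta\lambda>W(y_\eta)=\eta\Lambda(\eta)$, a contradiction.

*Upper bound.* Write $\Lambda=\Lambda(\eta)$ and take $\lambda=(1+\beta)\Lambda$.

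i) Suppose $\eta\ge L^{-3}$. Then $y_\eta=LW(y_\eta)/(\eta R)\le L^5/R$, so (7) gives

$$\eta\Lambda=W(y_\eta)\sim L/e.\tag{29}$$

Use Design I with $c=1+1/L$. Since $cG\sim L/e$, we have $cG\le\eta\lambda$. By (24), $\kappa-1\sim1/(RL)$, whereas $\Delta=o(1/(RL))$. Thus (16) holds.

ii) Suppose $\eta<L^{-3}$. Then $\mu\sim\lambda$. Monotonicity and (29) give $\Lambda\ge\Lambda(L^{-3})\sim L^4/e$. Use Design II with

$$c=\frac{\mu}{L^3},\qquad y=\min\Big\{1,\ \Big(1+\frac\beta2\Big)\frac{\Lambda\ln c}{R}\Big\}.$$

Then $e\le c\le R$. The second condition in (17) reduces to $G\le L^2/4$, which holds.

By (24), $\kappa\to1$, and the left side of the third condition is $(1-o(1))(\ln c)/R$. Its right side is at most

$$\Big(\frac{1+\beta/2}{1+\beta}+o(1)\Big)\frac{\ln c}R,$$

so the third condition holds.

It remains to show that $W(y)\le\eta\lambda=(1+\beta)W(y_\eta)$. This is immediate if $y\ge y_\eta$. Otherwise,

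$$y=\Big(1+\frac\beta2\Big)\frac{\ln c}L\,y_\eta<y_\eta.$$

It follows that $\ln c<L/(1+\beta/2)$ and $y_\eta/y\le L$. Since $\ln\Lambda=\ln c+O(\ln L)$,

$$\ln(1/y_\eta)=L-\ln c-O(\ln L)\ge\beta L/4.$$

By (7), $W(y_\eta)\ge\beta L/(4e)-1$, while $W(y)-W(y_\eta)\le(\ln L)/e$. Hence $W(y)\le(1+\beta)W(y_\eta)$.

In both cases Proposition 3 gives $\lambda^*(\eta)\le\lambda$.

## Appendix G: Proof of Theorem 3

We first show that, while data remain, the replanning design satisfies

$$\min\Big\{f^{-1}\Big(\frac{\lambda A(t)}Q\Big),R_\lambda\Big\}\le\rho(t)\le f^{-1}\Big(\frac{\lambda A(t)}{Q-B(t)}\Big).\tag{30}$$

After event $n$ the design spends at most $u_n$ units of received energy per nat. The ratio of unspent reported energy to remaining data therefore does not decrease between events. Thus $u_{n+1}\ge u_n+\lambda\varepsilon/Q$, and by induction $u_n\ge\lambda A_n/Q$. This gives the lower bound. The upper bound follows from $E(t_n)\le A_n$ and $B(t_n)\le B(t)$.

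In part (a), $R$ is sufficiently large and $\ell=\ln L$.

### 1) Sufficiency in part (a)

Let $\lambda\ge\lambda_1=(1+\beta)\Lambda_{\rm rep}$ and $k=1+\ell/R$. By (24) with $c=\lambda$, we have $R_\lambda\ge kR$.

Suppose that a reference schedule with power $p$ finishes at time $T$ while $B(T)<Q$. Put $U(t)=\int_0^tp\le A(t)$ and $\bar r(a)=f^{-1}(\lambda_1a/Q)$. By (30),

$$\rho(t)\ge\min\{\bar r(U(t)),kR\}\qquad(0<t\le T).$$

For $s\ge0$, let $v(s)\in(0,1]$ solve $\theta(v(s))=e^s$. Applying $\ln w\le w-1$ to $w=v(s)(1+p)$ gives

$$\ln(1+p)\le s+v(s)p.$$

By (6), $v(s)\le e^{-s}$ and hence $v(s)\le e^{-s-1}+e^{-2s}$.

If $\bar r(U)\ge kR$, then $\rho\ge k\ln(1+p)$. Otherwise we take $s=\bar r(U)/k$ above. In both cases,

$$k\ln(1+p)-\rho\le k\,v(\bar r(U)/k)\,\mathbf 1\{\bar r(U)<kR\}\,p.$$

Integrate over $(0,T]$, using $dU=p\,dt$. For $U>Q/\lambda_1$, substitute $U=Qf(r)/\lambda_1$. This gives

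$$kQ-B(T)\le\frac{kQ}{\lambda_1}\Big(1+\int_0^{kR}v(r/k)f'(r)\,dr\Big).$$

Since $f'(r)\le e^r/r$ and $k\le3/2$, the expression in parentheses is at most

$$O(1)+\frac1e\int_1^{kR}\frac{e^{r(1-1/k)}}r\,dr\le O(1)+\frac1e\Big(\ln(kR)+\int_0^\ell f(\xi)\,d\xi\Big).$$

By (2), $\int_0^\ell f\le2f(\ell)\le2L/\ell=o(L)$. Hence

$$kQ-B(T)\le(1+o(1))\frac{QL}{e\lambda_1}=\frac{1+o(1)}{1+\beta}\cdot\frac{Q\ell}R<(k-1)Q.$$

This contradicts $B(T)<Q$.

### 2) Necessity in part (a)

Let $\lambda\le\lambda_2=(1-\beta)\Lambda_{\rm rep}$ and $R'=(1-1/\ell)R$. Take $E_0=\varepsilon$ and any $Q\ge\lambda_2\varepsilon$. We build an increasing reference rate $r(t)$ in two phases.

In phase 1, $r$ increases from $L$ to $R'$ according to $dt=Q\,dr/(e\lambda_2r)$. The data sent and the duration are

$$Q_1=\frac{Q(R'-L)}{e\lambda_2}=o(Q),\qquad T_1=\frac{Q}{e\lambda_2}\ln\frac{R'}L\sim\frac{Q\ell}{(1-\beta)R}.$$

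In phase 2, $r$ increases linearly from $R'$ to $R$. Its duration $T_2$ is chosen so that the remaining $Q-Q_1$ nats are sent. Thus $T_2\le Q/R'$.

Put $T=T_1+T_2$. Let $H=e^r-1$ on $[0,T]$ and $H=0$ afterwards. Since $E_0=\varepsilon$,

$$\int_0^tH\le A(t)\le\varepsilon+\int_0^tH.$$

So $r$ is a reference schedule, and $\mathcal T_{\rm off}\le T$.

*Phase 1.* For $\xi\ge4$, the derivative of $e^\xi/(\xi-2)$ is at least $e^\xi/\xi$. Hence, uniformly over the phase,

$$\frac{\lambda_2A(t)}Q\le1+\frac1e\int_L^{r}\frac{e^\xi}\xi\,d\xi\le1+\frac{e^{r-1}}{r-2}=(1+o(1))f(r-1).\tag{31}$$

As long as $B(t)\le Q/4$, (30), (31) and (2) give

$$\rho\le r-1+2\ln(4/3)+o(1)\le r,$$

and so $B(t)\le Q_1<Q/4$. By continuity, $B(t)\le Q_1=o(Q)$ throughout the phase. Applying (30), (31) and (2) again gives $\rho\le r-1+o(1)$. Therefore

$$\int_0^{T_1}(r-\rho)\ge\frac{1-o(1)}{1-\beta}\cdot\frac{Q\ell}R.\tag{32}$$

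*Phase 2.* Here $dt/dr=T_2\ell/R\le Q\ell/(RR')$. With (31), this gives

$$\frac{\lambda_2A(t)}Q\le(1+o(1))f(R'-1)+\frac{\lambda_2\ell}{RR'}\,e^r\le\frac{Le^r}{2R}.$$

Consider a time at which $\rho>r$. Then $R'<\rho\le R+\ln\lambda_2$, so $e^\rho\le2Rf(\rho)$. By (30), $e^\rho\le Le^rQ/(Q-B)$, and hence

$$\rho-r\le\ell+\ln\frac Q{Q-B}\le\ell+\frac\rho{R'}\ln\frac Q{Q-B}.$$

Since $dB=\rho\,dt$ and $\int_0^Q\ln\frac{Q}{Q-B}\,dB=Q$,

$$\int_{T_1}^T(\rho-r)\le\ell T_2+\frac Q{R'}\le(1+o(1))\frac{Q\ell}R.\tag{33}$$

The loss in (32) exceeds the gain in (33). Thus $B(T)<Q$, and the design is not offline-matching.

### 3) Part (b)

Fix $\lambda>2$. As $p_{\max}\to0$, we have $f(R_\lambda)\to1$ and $R_\lambda/R\to\lambda$. For sufficiently small $p_{\max}$, therefore,

$$\Big(1-\frac{f(R_\lambda)}\lambda\Big)R_\lambda\ge R.\tag{34}$$

Let $n\ge0$ be the first event with $A_n\ge Qf(R_\lambda)/\lambda$. A reference schedule sends at most one nat per unit of energy. If there is no such event, it never finishes, because $f(R_\lambda)<\lambda$.

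Otherwise, it sends at most $Qf(R_\lambda)/\lambda$ nats by time $t_n$, and (34) gives $\mathcal T_{\rm off}\ge t_n+Q/R_\lambda$. By (30), the replanning design sends at rate $R_\lambda$ after $t_n$ until it finishes. Hence $\mathcal T\le t_n+Q/R_\lambda\le\mathcal T_{\rm off}$.

The replanning design is robust-optimal, so together with Corollary 1 this gives $\lambda^*(0)\to2$.
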